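# FINDING UNANIMOUSLY ACCEPTABLE LOTTERIES WITH $m^{1/3}$ APPROVAL QUERIES PER AGENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker seeks a lottery over $m$ alternatives that each of $n$ agents accepts, and can only ask an agent whether she accepts a proposal. Learning an agent's requirement takes about $m$ queries, while checking a lottery takes one. We show that finding agreement in a large population costs $m^{1/3}$ queries per agent, up to logarithmic factors. If some lottery exceeds every acceptance threshold by $\rho$, our algorithm finds a unanimously acceptable lottery with $\widetilde O(nm^{1/3}+m^4)$ queries. Its dependence on $1/\rho$ is polylogarithmic. Conversely, $\Omega(nm^{1/3})$ queries are necessary whenever $n>2m$ and $\rho\le m^{-2/3}$. Both bounds hold for noiseless answers and for uniform noise of any fixed rate. Earlier results left open every cost per agent between a constant and $m$. We also show that the margin matters. Exact consensus can require $\Omega(\sqrt m)$ noiseless queries per agent, and under near-threshold noise with exponent at least $1/2$ it is as costly as learning every agent.

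## 1 INTRODUCTION

Suppose one agent insists that option A receive substantial probability. A second tolerates A only if option B receives nearly as much. A third tolerates B only if option C receives nearly as much, and so on. Initially only the first agent objects. Each repair provokes the next objection, and finding its author may require polling the whole population again. The decision maker could avoid these polls by questioning everyone in advance about every option, but most of those answers would be irrelevant.

This difficulty arises whenever a randomized choice must meet many separate requirements. For example, a mixture of $m$ models may have to pass the private evaluations of $n$ users. Each user can run her evaluation on a proposed mixture and report whether it passes. When users are numerous, the main cost is the number of evaluations per user.

Choo et al. (2026) formalized this problem for noiseless answers. Their algorithms use at least about $m$ queries per agent in the worst case, either to learn every requirement or to poll the population about $m$ times. For large $n$, their lower bound is a constant per agent. Anonymous (2027) introduced noisy answers and a robust objective with a margin gap. That work determines the cost of learning all acceptance sets and the cost of checking one lottery. It leaves the cost of *finding* a lottery open as a joint function of $n$ and $m$.

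We ask whether finding agreement is as hard as learning, as easy as checking, or neither. For robust consensus in a large population it is neither, and the exponent of $m$ is $1/3$.

### 1.1 Contributions

The *margin* of a lottery for an agent is her expected utility minus her threshold. *Robust consensus* asks for a unanimously acceptable lottery whenever some lottery has margin $\rho$ for everyone. *Exact consensus* asks for one whenever one exists, with utilities and thresholds restricted to multiples of $\varepsilon$. Section 2 defines the model, and Table 1 lists the bounds.

**Finding agreement is cheaper than learning.** Robust consensus can be solved with $\widetilde O(nm^{1/3}+m^4)$ queries (Theorem 3.1). The margin enters only through logarithms. As a consequence, a linear feasibility problem with $n$ constraints in dimension $d$ can be solved to high accuracy with $\widetilde O(nd^{1/3}+d^4)$ tests of single constraints (Corollary 3.2).

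**The exponent is optimal.** Every algorithm needs $\Omega(n\min\{m^{1/3},\rho^{-1/2}\})$ queries when $n>2m$ (Theorem 4.1). Thus the query complexity is $\widetilde\Theta(nm^{1/3})$ for all $n\ge m^{11/3}$ and $\rho\le m^{-2/3}$.

**Exact agreement costs more.** Without a margin, the lower bound rises to $\Omega(n\min\{\sqrt m,1/\varepsilon\})$ (Theorem 4.2). Under near-threshold noise with exponent $\beta\ge1/2$, we match the exact-consensus upper bound of Anonymous (2027) jointly in all parameters for $n\ge2m$, up to logarithmic factors (Theorem 5.1).

Table 1: Queries per agent for $n\ge m^{11/3}$, $\rho\le m^{-2/3}$, and $\varepsilon\le\min\{1/4,m^{-1/2}\}$. The table and the notation $\widetilde O,\widetilde\Theta$ omit factors polylogarithmic in $n,m,1/\rho,1/\varepsilon$ and the inverse error probability. The rate of uniform noise is fixed.

| Task and answers | Earlier upper bound | Earlier lower bound | This paper |
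|---|---|---|---|
| Robust; noiseless or uniform noise | $m$ (learn everyone) | $1$ | $\widetilde\Theta(m^{1/3})$ |
| Exact; noiseless or uniform noise | $m$ | $1$ | $\Omega(m^{1/2})$ |
| Exact; near-threshold, $\beta\ge1/2$ | $m\lambda^{-2}\varepsilon^{-4\beta}$ | $\lambda^{-2}\varepsilon^{-4\beta}$ | $\widetilde\Theta(m\lambda^{-2}\varepsilon^{-4\beta})$ |

### 1.2 Related Work

**Learning acceptable lotteries.** The closest algorithm is that of Choo et al. (2026), which adapts the method of Clarkson (1995) to solve exact consensus with $\widetilde O(nm+m^4)$ expected queries. Given a margin, we keep the second term and reduce the first by a factor $m^{2/3}$. The robust objective and both noise models are from Anonymous (2027). Teh & Goldberg (2026a; 2026b) study how to minimize violations when unanimity is impossible. The general question of whether a decision can be cheaper than learning preferences goes back to Blum et al. (2004).

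**Linear programs with many constraints.** Clarkson's method tests every constraint $O(d\log n)$ times. Objois & Vladu (2025) average solutions chosen so that each constraint is violated by few of them. Their number of rounds is inversely proportional to the accuracy. Our running sum uses a related principle. Interior point methods need $\widetilde O(\sqrt d)$ iterations (Lee & Sidford, 2019), and van den Brand et al. (2020) use sketches to track their slacks. These methods, like the long-step method of Jiang et al. (2026), read the entire constraint matrix. A factor $d^{1/3}$ appears in the iteration bound of Jambulapati et al. (2022) for $\ell_\infty$ regression, with polynomial dependence on accuracy. We know of no earlier bound of $o(d)$ classical binary tests per constraint with polylogarithmic dependence on accuracy.

**Sketches and hidden chains.** We use random-sign sketches (Alon et al., 1999; Charikar et al., 2004), sampling bounds for halfspaces (Haussler & Welzl, 1987), and the determinant argument behind spanners and linear bandits (Awerbuch & Kleinberg, 2008; Abbasi-Yadkori et al., 2011). Our noiseless lower bounds use pointer chasing (Nisan & Wigderson, 1993). Carmon et al. (2021) similarly hide the links of a chain among many functions, for nonlinear losses and a gradient oracle.

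## 2 MODEL AND PRELIMINARIES

There are $n$ agents and $m\ge3$ alternatives. A *lottery* is a point of $\Delta=\{\mathbf x\in\mathbb R^m_{\ge0}:\sum_jx_j=1\}$, and $\mathbf e_j$ is the $j$th pure lottery. Agent $i$ has unknown utilities $u_i\in[0,1]^m$ and an unknown threshold $\tau_i\in(0,1]$. Her margin is $g_i(\mathbf x)=\langle u_i,\mathbf x\rangle-\tau_i$. She accepts $\mathbf x$ when $g_i(\mathbf x)\ge0$.

**Definition 2.1** (Consensus objectives)**.** An algorithm returns a lottery or NULL. A returned lottery is correct if every agent accepts it. In *$\rho$-robust consensus*, NULL is correct if no lottery has margin at least $\rho$ for every agent. In *exact consensus*, NULL is correct if no lottery is accepted by every agent. An algorithm is *$(1-\delta)$-correct* if its output is correct with probability at least $1-\delta$ on every instance and under every permitted response rule.

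An instance has *$\varepsilon$-precision*, where $1/\varepsilon\in\mathbb N$, if all utilities and thresholds are multiples of $\varepsilon$. Only our results on exact consensus assume this.

A *query* names one agent and one lottery and returns one bit. We count queries and place no limit on computation.

**Definition 2.2** (Noise)**.** The following conditions must hold after every history. Under *uniform noise* of rate $\eta<1/2$, the answer is correct with probability at least $1-\eta$. Under *near-threshold noise* with parameters $\lambda\in(0,1/4]$ and $\beta>0$, an answer at margin $g$ is correct with probability at least $1/2+\lambda|g|^\beta$.

Noiseless answers satisfy both definitions. Lower bounds for noiseless answers therefore hold under both kinds of noise.

## 3 ROBUST CONSENSUS WITHOUT LEARNING EVERY AGENT

Merely learning which pure lotteries each agent accepts takes $\Omega(nm)$ queries. Our algorithm obtains far less information about most agents, yet its output is accepted by all of them.

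**Theorem 3.1.** *Let $\rho\in(0,1]$, $\delta\in(0,1)$, and $L=\log(nm/(\rho\delta))$. With noiseless answers, there is a $(1-\delta)$-correct algorithm for $\rho$-robust consensus that always uses*
$$O\big(nm^{1/3}L^4+m^4L^2\big)$$
*queries. Under uniform noise of known rate $\eta$, the bound is multiplied by $O(L/(1-2\eta)^2)$.*

The algorithm first learns a random sample of $\widetilde O(m^3)$ agents. It then adds nonnegative *steps* to a running sum $\mathbf X_t$, and finally normalizes this sum. Each step satisfies all requirements imposed so far and is put to a vote. Anyone who rejects it is learned, and her requirement is imposed on all later steps. Hence each agent rejects at most one step. It suffices to ensure that this step costs her no more than the margin she has already accumulated.

A logarithmic barrier on the sample supplies steps with two properties. For a parameter $\kappa$, the process ends after $\widetilde O(1/\kappa)$ steps. Also, the squared relative change in an agent's accumulated margin, truncated at one, averages $O(\kappa^2)$ per step. A few agents may still lose much more than the average, and we must identify them before adding the step.

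For this purpose we maintain $\widetilde O(m)$ *landmarks*, which represent every possible step with coefficients of Euclidean norm at most one. Until an agent rejects a step, her accumulated margin never decreases, so measurements of old landmarks stay accurate enough. Sketching her margins at all landmarks costs $\widetilde O(m\kappa^2)$ queries on average, plus $\widetilde O(1)$ per step. The total per agent is $\widetilde O(1/\kappa+m\kappa^2)$, which suggests $\kappa\approx m^{-1/3}$.

Binary answers cause one more difficulty. We can measure an agent's margins only after she has rejected something, and finding a rejected lottery can itself take $m$ queries. We show that an agent who keeps accepting random restrictions of the running sum can tolerate every step bounded coordinatewise by $2\sum_{s\le t}\mathbf X_s$. A second barrier term enforces this bound, and it is affordable at the same value of $\kappa$. Appendices A and B give the algorithm and its analysis.

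The theorem also applies to general linear constraints.

**Corollary 3.2.** *Let $d\ge2$. Suppose the intersection of $n$ unknown closed halfspaces in $\mathbb R^d$ contains a ball of known radius $r\le1$ whose center lies in the unit ball. With probability $1-\delta$, a common point can be found using $(nd^{1/3}+d^4)\operatorname{polylog}(nd/(r\delta))$ tests of whether a chosen point lies in a chosen halfspace.*

## 4 LOWER BOUNDS FROM A HIDDEN CHAIN OF REQUIREMENTS

The opening example shows why the exponent cannot be improved. Let a chain of $T$ requirements pass probability of order $1/T$ from one alternative to the next. Each link can then allow a loss of order $1/T^2$. The agent who owns a link objects only when its source alternative has probability above this level. A single query therefore tests an agent on only $O(T^2)$ alternatives.

Questioning everyone about all alternatives thus costs about $m/T^2$ queries per agent, whereas following the chain costs $T$. To prevent shortcuts, we give every alternative a link, so that a link discovered by chance is probably irrelevant. The two costs agree at $T\approx m^{1/3}$.

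**Theorem 4.1.** *Let $n>2m$, $\rho\le1/2$, and $\delta\le1/4$. Even with noiseless answers, every $(1-\delta)$-correct algorithm for $\rho$-robust consensus has worst-case expected query complexity $\Omega(n\min\{m^{1/3},\rho^{-1/2}\})$.*

In particular, the lower bound of order $(n+m)\lambda^{-2}\rho^{-2\beta}$ in Anonymous (2027) is not tight when $\beta<1/4$. To see this, fix $\lambda$ and $\delta$ and take $\rho=m^{-2/3}$.

Without a margin, each link can amplify what it receives and so compensate for a larger loss. A query then tests only $O(T)$ alternatives, and the chain can be longer.

**Theorem 4.2.** *Let $n>2m$ and $\delta\le1/4$. Under $\varepsilon$-precision, even with noiseless answers, every $(1-\delta)$-correct algorithm for exact consensus has worst-case expected query complexity $\Omega(n\min\{\sqrt m,1/\varepsilon\})$.*

Exact consensus is therefore polynomially harder than consensus with any inverse-polynomial margin. Appendix C proves both theorems.

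## 5 THE JOINT COST OF EXACTNESS AND NEAR-THRESHOLD NOISE

Anonymous (2027, Theorem 3.2) solves exact consensus under near-threshold noise by learning every agent, using $\widetilde O_\beta(nm\lambda^{-2}\varepsilon^{-4\beta})$ queries. The lower bound there charges $\varepsilon^{-4\beta}$ once per agent. We show that it can be charged once per agent and alternative.

**Theorem 5.1.** *Let $n\ge2m$, $\varepsilon\le1/4$, $\delta<1/4$, and $\beta\ge1/2$. Under $\varepsilon$-precision and near-threshold noise, every $(1-\delta)$-correct algorithm for exact consensus has worst-case expected query complexity $\Omega_\beta(nm\lambda^{-2}\varepsilon^{-4\beta}\log(1/\delta))$.*

The proof, in Appendix D, combines the two-alternative construction of that paper's Theorem 3.3 with the summation of divergences used for its Theorem 4.4.

## 6 CONCLUSION

In a large population, checking, finding, and learning have three different costs per agent: $1$, $m^{1/3}$, and $m$, up to logarithmic factors. The middle cost holds for every inverse-polynomial margin below $m^{-2/3}$. It does not hold for exact agreement.

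Some questions remain. Our robust bounds match only for $n\ge m^{11/3}$, and the noiseless cost of exact consensus lies between $\sqrt m$ and $m$ per agent. The algorithm queries close to acceptance boundaries, so Theorem 3.1 does not cover near-threshold noise. The noiseless lower bounds use the restriction of queries to the simplex. Finally, choosing landmarks involves a nonconvex search, and we do not claim a polynomial running time.

# A Measurement and Sampling Facts Used in the Proofs

Answers are noiseless until the proof of Theorem 3.1 in Appendix B.6. The algorithm checks its final lottery with every agent. It returns NULL if this check fails, if its query budget is exhausted, or if an instruction cannot be carried out. We may therefore assume throughout Appendices A and B that some lottery $\mathbf x^*$ has margin at least $\rho$ for everyone.

For a sufficiently large absolute constant $C_0$, put
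$$P=\Big\lceil\frac{C_0nm}{\rho\delta}\Big\rceil,\qquad L=\lceil\log_2P\rceil,\qquad\gamma=\frac{\rho}{16m},\qquad\kappa=\frac1{2m^{1/3}}.$$
This $L$ is within a constant factor of the one in Theorem 3.1.

### A.1 Change of coordinates

Replace each $\mathbf e_j$ by the lottery $\mathbf e'_j=(1-\rho/4)\mathbf e_j+\frac{\rho}{4m}\mathbf 1$. The lottery $\sum_jx_j^*\mathbf e_j'$ has margin at least $(1-\rho/4)\rho-\rho/4\ge\rho/2$ for everyone. Let $\mathbf a_i$ be the vector $(g_i(\mathbf e'_j))_{j}$ divided by its largest absolute entry, which lies in $(0,1]$. Then
$$\|\mathbf a_i\|_\infty=1,\qquad\langle\mathbf a_i,\mathbf x^*\rangle\ge\rho/2 .$$

From now on, a vector $\mathbf y$ stands for the normalization of $\sum_jy_j\mathbf e'_j$, and agent $i$ *accepts* $\mathbf y$ if $\langle\mathbf a_i,\mathbf y\rangle\ge0$. At most one query decides this for any $\mathbf y\ge0$. One query also suffices when $\mathbf y$ is within $\ell_1$ distance $\gamma$ of $\Delta$. Indeed, every coordinate of $\sum_jy_j\mathbf e_j'$ is then at least $-\gamma+4\gamma(1-\gamma)>0$.

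Call agent $i$ *trivial* if $\mathbf a_i\ge0$. She accepts every nonnegative vector.

### A.2 Measuring and learning one agent

**Lemma A.1.** *Suppose we know two nonzero nonnegative vectors, one accepted and one rejected by agent $i$. If $\|\mathbf v\|_1,\|\mathbf v'\|_1\le P^4$ and $\langle\mathbf a_i,\mathbf v'\rangle\ge1/P$, then $O(L)$ queries determine $\langle\mathbf a_i,\mathbf v\rangle/\langle\mathbf a_i,\mathbf v'\rangle$ to within $P^{-9}$.*

*Proof.* Normalize the two known vectors and bisect the segment between them. After $O(L)$ queries we have $\mathbf z\in\Delta$ with $|\langle\mathbf a_i,\mathbf z\rangle|\le\gamma P^{-20}$. For any $\mathbf h\ne0$, a query at $\mathbf z+\gamma\mathbf h/\|\mathbf h\|_1$ now gives the sign of $\langle\mathbf a_i,\mathbf h\rangle$ whenever
$$|\langle\mathbf a_i,\mathbf h\rangle|>P^{-20}\|\mathbf h\|_1.\tag{1}$$

The required ratio lies in $[-P^5,P^5]$. Bisect this interval, comparing the ratio with $c$ by testing $\mathbf h=\mathbf v-c\mathbf v'$. Since $\|\mathbf h\|_1\le2P^9$, a comparison can be wrong only if $c$ is within $2P^{-10}$ of the ratio. The ratio thus stays within $2P^{-10}$ of the current interval, and $O(L)$ comparisons suffice. □

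**Lemma A.2.** *A deterministic procedure using $O(mL)$ queries to agent $i$ returns $\widehat{\mathbf a}_i\in[-1,1]^m$ such that $\widehat{\mathbf a}_i=\mathbf 1$ if she is trivial, and $\|\widehat{\mathbf a}_i-\mathbf a_i\|_\infty\le P^{-8}$ otherwise.*

*Proof.* Query every $\mathbf e_j$. If all are accepted, return $\mathbf 1$. Otherwise one is rejected, and one is accepted because $\mathbf x^*$ is accepted. The sign test (1) is then available.

Scan the $2m$ vectors $\pm\mathbf e_j$. Compare each with the current winner by applying the sign test to their difference. The final winner $\mathbf v'$ has $\langle\mathbf a_i,\mathbf v'\rangle\in[1-4mP^{-20},1]$. Apply Lemma A.1 to each pair $(\mathbf e_j,\mathbf v')$, and clip the results to $[-1,1]$. □

To *learn* an agent means to run this procedure. Since it is deterministic, $\widehat{\mathbf a}_i$ is a fixed vector for every agent, whether or not we learn her. Moreover, $\langle\widehat{\mathbf a}_i,\mathbf x^*\rangle\ge\rho/4$.

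### A.3 A representative sample

Let $R$ be a multiset of $16m^3L$ independent uniformly random agents. Intersections with $R$ are counted with multiplicity.

**Lemma A.3.** *With probability at least $1-1/P$, both of the following hold.*

*(i) Every set of the form $U=\{i:\langle\widehat{\mathbf a}_i,\mathbf z\rangle<c\}$ satisfies $|U|\le2n|R\cap U|/|R|+n/m^2$.*

*(ii) If $\mathbf x\ge0$ and $\langle\widehat{\mathbf a}_i,\mathbf x\rangle\ge\frac\rho{16}\|\mathbf x\|_1$ for all $i\in R$, then at most $n/m^2$ agents reject $\mathbf x$.*

*Proof.* Halfspaces in $\mathbb R^m$ have VC dimension $m+1$, so there are at most $(n+1)^{m+1}\le P^{m+1}$ sets $U$. If $|U|>n/m^2$, a Chernoff bound shows that $|R\cap U|$ is below half its mean with probability at most $e^{-|R|/(8m^2)}\le P^{-2m}$. A union bound proves (i).

An agent who rejects $\mathbf x\ge0$ is nontrivial and has $\langle\widehat{\mathbf a}_i,\mathbf x\rangle<P^{-8}\|\mathbf x\|_1$. Apply (i) with $\mathbf z=\mathbf x$ and $c=\frac\rho{16}\|\mathbf x\|_1$ to obtain (ii). □

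# B Proofs for Section 3

### B.1 The algorithm

The algorithm maintains a growing set $J$ of learned agents whose requirements are imposed on all steps. Define the polyhedral cone
$$K(J)=\Big\{\mathbf x\ge0:\langle\widehat{\mathbf a}_i,\mathbf x\rangle\ge\tfrac\rho4\|\mathbf x\|_1\text{ for all }i\in J\Big\}.$$
It always contains $\mathbf x^*$. Agents outside $J$ are *active*. An active agent is *exposed* once she has rejected a probe, and *silent* until then.

A *probe* of $\mathbf X$ is drawn as follows. Choose $l$ uniformly from $\{2,\dots,4L+1\}$. Keep each coordinate of $\mathbf X$ independently with probability $2^{-l}$, and set the others to zero.

Let $\mathbf f$ be a random vector that is a uniformly chosen $\mathbf e_j$ with probability $1/2$. Otherwise it is $\widehat{\mathbf a}_i$ for a uniformly chosen $i\in R$. In round $t$, put
$$\mathbf Z_t=\sum_{s=0}^t\mathbf X_s,\qquad r_{\mathbf f}(\mathbf x)=\frac{\langle\mathbf f,\mathbf x\rangle}{\langle\mathbf f,\mathbf X_t\rangle},\qquad w_j(\mathbf x)=\frac{x_j}{Z_{t,j}+X_{t,j}},$$
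and
$$\Phi_t(\mathbf x)=\mathbb E_{\mathbf f}\big[\log(1+r_{\mathbf f})-(1-\kappa)r_{\mathbf f}\big]+\frac1{2m\kappa}\sum_{j=1}^m\big[\log(1+w_j)-w_j\big].$$
For a set $I$ of exposed agents, let $\mathbf x(I)$ maximize $\Phi_t$ over $\mathbf x\in K(J)$ subject to
$$\langle\widehat{\mathbf a}_i,\mathbf x+\mathbf X_t/2\rangle\ge0\qquad(i\in I).\tag{2}$$

**Algorithm 1** (Consensus by accumulation)

1. Draw and learn $R$. Let $J$ be the set of its members.
2. Choose $\bar{\mathbf x}\in K(J)\cap\Delta$. Set $\mathbf X_0=\bar{\mathbf x}+\gamma\boldsymbol\xi$, with $\boldsymbol\xi$ uniform in $[1,2]^m$.
3. Query every agent at $\mathbf X_0$. Learn those who reject and add them to $J$.
4. For $t=0,1,\dots$, while $\|\mathbf X_t\|_1<18/\rho$:
   - (a) Query each silent agent at $1024L^2$ independent probes of $\mathbf X_t$.
   - (b) Compute the step $\mathbf x^{(t)}=\mathbf x(E_t)$, where $E_t$ is the set of all exposed agents.
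   - (c) Query every active agent at $\mathbf x^{(t)}$. Learn those who reject and add them to $J$.
   - (d) Set $\mathbf X_{t+1}=\mathbf X_t+\mathbf x^{(t)}$.
5. Check the final sum with every agent and return its lottery.

Step 4(b) involves vectors $\widehat{\mathbf a}_i$ that have not been learned. We first analyze the *ideal run*, in which its result is supplied for free. Appendices B.4 and B.5 implement it.

Write $H_{i,t}=\langle\mathbf a_i,\mathbf X_t\rangle$ for agent $i$'s accumulated margin. Since $\|\gamma\boldsymbol\xi\|_1\le\rho/8$, we have $\|\mathbf X_0\|_1\le2$ and $\langle\widehat{\mathbf a}_i,\mathbf X_0\rangle\ge\rho/8$ for $i\in R$. Every value of $\mathbf f$ has nonnegative inner product with every point of $K(J)$. Hence $\langle\mathbf f,\mathbf X_t\rangle\ge\gamma$ for all $t$, and $r_{\mathbf f}\ge0$ on $K(J)$.

Some coordinate of $\mathbf a_i$ has absolute value one. Conditional on the other coordinates of $\boldsymbol\xi$, the value $H_{i,0}$ is uniform on an interval of length $\gamma$. Thus $|H_{i,0}|\ge1/P$ for all $i$, except with probability $2n/(\gamma P)\le32\delta/C_0$.

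Assume from now on that this event and the event of Lemma A.3 hold. An agent who is active in round $t$ has accepted $\mathbf X_0$ and all earlier steps. Consequently,
$$1/P\le H_{i,0}\le H_{i,1}\le\dots\le H_{i,t}.\tag{3}$$
If she is nontrivial, then $\langle\widehat{\mathbf a}_i,\mathbf X_t\rangle$ lies between $H_{i,t}/2$ and $2H_{i,t}$, since $\|\mathbf X_t\|_1\le P$.

The feasible set defining $\mathbf x(I)$ is therefore a polyhedron that contains $0$. It is closed under adding nonnegative multiples of $\mathbf x^*$. On this set, $\Phi_t$ is strictly concave and tends to $-\infty$ as $\|\mathbf x\|_1\to\infty$. So $\mathbf x(I)$ exists and is unique.

### B.2 Steps are small and make progress

The next two lemmas are the optimality conditions for $\mathbf x(I)$ in two directions: towards $0$, and along $\mathbf x^*$.

**Lemma B.1.** *For every $I\subseteq E_t$, the vector $\mathbf x=\mathbf x(I)$ satisfies $\mathbb E_{\mathbf f}\min\{1,r_{\mathbf f}(\mathbf x)^2\}\le4\kappa^2$ and $0\le\mathbf x\le2\mathbf Z_t$.*

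*Proof.* The derivative of $\theta\mapsto\Phi_t(\theta\mathbf x)$ at $\theta=1$ is nonnegative. This says that
$$\mathbb E_{\mathbf f}\frac{r_{\mathbf f}^2}{1+r_{\mathbf f}}+\frac1{2m\kappa}\sum_j\frac{w_j^2}{1+w_j}\le\kappa\bar r,\qquad\text{where }\bar r=\mathbb E_{\mathbf f}r_{\mathbf f}.\tag{4}$$
The function $r^2/(1+r)$ is convex on $[0,\infty)$. Jensen's inequality gives $\bar r^2/(1+\bar r)\le\kappa\bar r$, so $\bar r\le\kappa/(1-\kappa)\le2\kappa$. The left side of (4) is therefore at most $2\kappa^2$.

The first claim follows from $\min\{1,r^2\}\le2r^2/(1+r)$. For the second, $w_j^2/(1+w_j)\le4m\kappa^3=1/2$, so $w_j\le1$. Hence $x_j\le Z_{t,j}+X_{t,j}\le2Z_{t,j}$. □

**Lemma B.2.** *The ideal run has at most $T=O(m^{1/3}\log(m/\rho))$ rounds.*

*Proof.* Define
$$A_t=\mathbb E_{\mathbf f}\frac{\langle\mathbf f,\mathbf x^*\rangle}{\langle\mathbf f,\mathbf X_t\rangle},\qquad B_t=\frac1{2m\kappa}\sum_j\frac{x_j^*}{Z_{t,j}}.$$
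The derivative of $\Phi_t$ at $\mathbf x^{(t)}$ in direction $\mathbf x^*$ is nonpositive. Since $\mathbf Z_{t+1}=\mathbf Z_t+\mathbf X_t+\mathbf x^{(t)}$, this condition reads
$$A_{t+1}+B_{t+1}\le(1-\kappa)A_t+\frac1{2m\kappa}\sum_j\frac{x_j^*}{Z_{t,j}+X_{t,j}}.$$
For $z,x>0$, Cauchy–Schwarz gives
$$\frac1{z+x}\le\frac{(1-\kappa/2)^2}{z}+\frac{(\kappa/2)^2}{x}.$$
Also $\frac1{2m}\sum_jx_j^*/X_{t,j}\le A_t$. Therefore
$$A_{t+1}+B_{t+1}\le(1-\kappa)A_t+(1-\kappa/2)^2B_t+\frac\kappa4A_t\le\Big(1-\frac{3\kappa}4\Big)(A_t+B_t).$$
Initially $A_0+B_0\le2/\gamma$. In every executed round, $A_t\ge1/(2m\|\mathbf X_t\|_1)\ge\rho/(36m)$. The bound follows. □

By the choice of $C_0$, we have $2T\le P$ and $18/\rho\le P$. Lemma B.1 then gives $\|\mathbf x(I)\|_1\le P^2$.

### B.3 Silent agents tolerate every step

**Lemma B.3.** *With probability at least $1-1/P$, in every round $t$ of the ideal run, every agent who is silent after step 4(a) has $H_{i,t+1}\ge0$.*

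*Proof.* Fix an agent and write $\mathbf a_i=\mathbf a^+-\mathbf a^-$ for its positive and negative parts. While she is active, (3) gives
$$\nu_t:=\frac{\langle\mathbf a^-,\mathbf X_t\rangle}{\langle\mathbf a^+,\mathbf X_t\rangle}\in[0,1).$$

**One probe.** Put $b_j=a_{ij}X_{t,j}/\langle\mathbf a^+,\mathbf X_t\rangle$. The positive $b_j$ sum to one, and the negative ones sum to $-\nu_t$. Condition on $l$. Let $p=2^{-l}$ and $G_l=\{j:2p<-b_j\le4p\}$.

Since $p|G_l|\le1/2$, the probe keeps a member of $G_l$ with probability at least $p|G_l|/2$. Independently, by Markov's inequality, the positive $b_j$ that it keeps sum to at most $2p$ with probability at least $1/2$. If both events occur, the probe is rejected. This has probability at least $p|G_l|/4\ge\frac1{16}\sum_{j\in G_l}|b_j|$.

The sets $G_l$ cover all $j$ with $-b_j>2^{-4L}$. Averaging over $l$, a probe is rejected with probability at least $(\nu_t-mP^{-4})/(64L)$.

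**All rounds.** Given the past, she passes the probes of round $t$ with probability at most $\exp(-16L(\nu_t-mP^{-4}))$. Hence
$$\mathbf 1\{\text{she is silent after step 4(a) of round }t\}\cdot\exp\Big(16L\sum_{s\le t}(\nu_s-mP^{-4})\Big)$$
is a nonnegative supermartingale whose value before round $0$ is one. We set it to zero once she joins $J$ or the run ends. Since $mTP^{-4}\le1/8$, the maximal inequality bounds by $e^{-2L}\le P^{-2}$ the probability that she is ever silent after step 4(a) with $\sum_{s\le t}\nu_s>1/4$. Exclude this event for all agents.

For a silent agent, we then have
$$\langle\mathbf a^-,\mathbf Z_t\rangle=\sum_{s\le t}\nu_s\langle\mathbf a^+,\mathbf X_s\rangle\le\tfrac14\langle\mathbf a^+,\mathbf X_t\rangle.$$
Lemma B.1 gives $\mathbf X_t\le\mathbf X_{t+1}\le3\mathbf Z_t$. Thus $H_{i,t+1}\ge\langle\mathbf a^+,\mathbf X_t\rangle-3\langle\mathbf a^-,\mathbf Z_t\rangle\ge0$. □

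**Lemma B.4.** *On the event of Lemma B.3, every agent accepts the final sum of the ideal run.*

*Proof.* This is immediate for trivial agents, and it follows from (3) for agents who never join $J$. For a nontrivial member of $J$, every subsequent step $\mathbf x$ satisfies
$$\langle\mathbf a_i,\mathbf x\rangle\ge(\rho/4-P^{-8})\|\mathbf x\|_1\ge\tfrac\rho8\|\mathbf x\|_1.\tag{5}$$

Suppose she joins before round $0$. Then $H_{i,0}\ge-2$, and the steps have total mass at least $18/\rho-2\ge16/\rho$. By (5), she accepts the final sum.

Suppose she joins in round $t$. By (5), it suffices to show that $H_{i,t+1}\ge0$. If she was silent, this is Lemma B.3. If she was exposed, (2) gives $\langle\mathbf a_i,\mathbf x^{(t)}+\mathbf X_t/2\rangle\ge-2P^{-6}$. Hence $H_{i,t+1}\ge H_{i,t}/2-2P^{-6}>0$. □

### B.4 Landmarks

By Lemma B.1, every candidate $\mathbf x(I)$ of round $t$ lies in
$$\mathcal Y_t=\big\{\mathbf y\in\mathbb R^m:\|\mathbf y\|_1\le P^2,\ \mathbb E_{\mathbf f}\min\{1,r_{\mathbf f}(\mathbf y)^2\}\le4\kappa^2\big\}.$$
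This set is known without further queries.

We maintain a list of landmarks $\mathbf y_1,\mathbf y_2,\dots$ and the matrix $\Sigma=\sum_\ell\mathbf y_\ell\mathbf y_\ell^\top$. The list starts with the $m$ vectors $P^{-2}\mathbf e_j$. In round $t$, as long as some $\mathbf y\in\mathcal Y_t$ has $\mathbf y^\top\Sigma^{-1}\mathbf y>1$, append one such vector, chosen by a fixed rule. The landmarks added in round $t$ form *batch $t$*. The initial ones belong to batch $0$.

**Lemma B.5.** *The following hold.*

*(i) The total number of landmarks is $M=O(mL)$. In particular, $M\le P^2$.*

*(ii) Every $\mathbf x\in\mathcal Y_t$ has a known representation $\mathbf x=\sum_\ell\alpha_\ell\mathbf y_\ell$ using batches $0,\dots,t$, with $\|\boldsymbol\alpha\|_2\le1$.*

*(iii) For a landmark $\mathbf y_\ell$ of batch $s$, put $c_{i\ell}=\langle\mathbf a_i,\mathbf y_\ell\rangle/H_{i,s}$. Then $\sum_i\min\{1,c_{i\ell}^2\}=O(nm^{-2/3})$, where the sum is over the nontrivial agents active in round $s$.*

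*Proof.* (i) Appending $\mathbf y$ multiplies $\det\Sigma$ by $1+\mathbf y^\top\Sigma^{-1}\mathbf y>2$. When the list has $M$ members,
$$2^{M-m}P^{-4m}\le\det\Sigma\le(\operatorname{tr}\Sigma/m)^m\le(MP^4/m)^m.$$
Thus $2^{M/m-1}\le P^8M/m$, which gives $M/m=O(L)$.

(ii) After batch $t$ is complete, take $\alpha_\ell=\mathbf y_\ell^\top\Sigma^{-1}\mathbf x$. Then $\sum_\ell\alpha_\ell\mathbf y_\ell=\mathbf x$ and $\|\boldsymbol\alpha\|_2^2=\mathbf x^\top\Sigma^{-1}\mathbf x\le1$.

(iii) An initial landmark has $|c_{i\ell}|\le1/P$ by (3), which suffices. Otherwise $\mathbf y_\ell\in\mathcal Y_s$. Put $\widehat c_i=\langle\widehat{\mathbf a}_i,\mathbf y_\ell\rangle/\langle\widehat{\mathbf a}_i,\mathbf X_s\rangle$. The denominator is positive both for sampled agents and for agents in the sum. For all these agents,
$$\min\{1,\widehat c_i^{\,2}\}=\int_0^1\sum_{\sigma=\pm1}\mathbf 1\big\{\langle\widehat{\mathbf a}_i,\sqrt\theta\,\mathbf X_s+\sigma\mathbf y_\ell\rangle<0\big\}\,d\theta .$$
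The average of the left side over $R$ is at most $8\kappa^2$. Apply Lemma A.3(i) for each $\theta$ and $\sigma$, and integrate. This gives
$$\sum_i\min\{1,\widehat c_i^{\,2}\}\le16n\kappa^2+2n/m^2\le6nm^{-2/3}.$$
Finally, Lemma A.2 and (3) give $|c_{i\ell}|\le2|\widehat c_i|+P^{-5}$. □

### B.5 Finding endangered agents from sketches

Fix the ideal run. It determines the landmarks and the exposed agents. In each round it also determines a sequence of candidates: start with $I=\varnothing$, and add to $I$ all exposed agents whose constraint (2) is violated by $\mathbf x(I)$. Repeat until there are none. The last candidate is $\mathbf x(E_t)$.

**Lemma B.6.** *Each round has at most $m+1$ candidates.*

*Proof.* This is the basis argument of Clarkson (1995). At $\mathbf x(E_t)$, the gradient of $\Phi_t$ is a nonnegative combination of outward normals of tight constraints. By Carathéodory's theorem, at most $m$ normals suffice. Thus $\mathbf x(I^\circ)=\mathbf x(E_t)$ for some $I^\circ\subseteq E_t$ with $|I^\circ|\le m$.

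If a candidate $\mathbf x(I)$ satisfies the constraints of $I^\circ$, then
$$\Phi_t(\mathbf x(I))\le\Phi_t(\mathbf x(I^\circ))=\Phi_t(\mathbf x(E_t))\le\Phi_t(\mathbf x(I)).$$
Uniqueness of $\mathbf x(I^\circ)$ gives $\mathbf x(I)=\mathbf x(E_t)$. Every earlier candidate therefore adds a new member of $I^\circ$ to $I$. □

**Lemma B.7.** *Using $O(nm^{1/3}L^4)$ queries over the whole run, we can flag a set of exposed agents for each candidate $\mathbf x$ so that*

*(i) every exposed agent whose constraint (2) is violated by $\mathbf x$ is flagged, and*

*(ii) every flagged agent rejects $\mathbf x$.*

*These guarantees and the query bound hold together with probability at least $1-1/P$.*

*Proof.* All randomness below is independent of the ideal run. Lemma A.1 applies to every exposed agent, since she accepted $\mathbf X_0$ and rejected a probe. In round $t$, for each exposed agent $i$, we process every batch $s\le t$ not yet processed for her. She was active in each such round $s$. Every signed sum of landmarks has $\ell_1$ norm at most $P^4$.

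**Partition the batch.** Start with the batch as one block. To test a block $D$, draw $O(L)$ independent uniform sign vectors $\boldsymbol\zeta$. Measure each $\sum_{\ell\in D}\zeta_\ell c_{i\ell}$ by Lemma A.1 with $\mathbf v'=\mathbf X_s$. If $|D|>1$ and the root mean square of the results exceeds $1/80$, split $D$ into two nearly equal halves and test both.

For a fixed vector $\mathbf c$, the mean of $k$ independent values $\langle\mathbf c,\boldsymbol\zeta\rangle^2$ lies between $\frac12\|\mathbf c\|_2^2$ and $\frac32\|\mathbf c\|_2^2$, except with probability $2e^{-k/24}$ (Achlioptas, 2003). There are at most $2nM$ possible tests. Thus, except with probability $P^{-2}$, the vectors $\mathbf c_{i,D}=(c_{i\ell})_{\ell\in D}$ satisfy
$$\|\mathbf c_{i,D}\|_2\ge\tfrac1{160}\ \text{ if $D$ is split},\qquad\|\mathbf c_{i,D}\|_2\le\tfrac1{40}\ \text{ if $D$ is final and }|D|>1.\tag{6}$$
Condition on partitions satisfying (6).

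**Record sketches.** For each final block $D$ and each of $O(L)$ repetitions, draw fresh signs and measure
$$S_D=\Big\langle\mathbf a_i,\sum_{\ell\in D}\zeta_\ell\mathbf y_\ell\Big\rangle.$$
Also measure $H_{i,t}$ in each round. These measurements use $\mathbf v'=\mathbf X_0$. They are therefore expressed in the common positive unit $H_{i,0}$, with error at most $P^{-9}H_{i,0}$. We only need the sign of a linear combination of them, so the unit need not be known.

**Predict a candidate.** Write a candidate of round $t$ as $\mathbf x=\sum_\ell\alpha_\ell\mathbf y_\ell$, using Lemma B.5(ii). Each repetition gives the estimate
$$Y=\sum_D\Big(\sum_{\ell\in D}\zeta_\ell\alpha_\ell\Big)S_D,$$
where $D$ ranges over the agent's final blocks in batches $0,\dots,t$. Its mean is $\langle\mathbf a_i,\mathbf x\rangle$.

Put $b_\ell=\langle\mathbf a_i,\mathbf y_\ell\rangle$. Different blocks use independent signs, and block $D$ contributes variance
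$$\sum_{\ell<\ell'\text{ in }D}(\alpha_\ell b_{\ell'}+\alpha_{\ell'}b_\ell)^2\le2\|\boldsymbol\alpha_D\|_2^2\|\mathbf b_D\|_2^2 .$$
A singleton contributes zero. For any other block of batch $s$, (6) and (3) give $\|\mathbf b_D\|_2\le H_{i,s}/40\le H_{i,t}/40$. Hence $\operatorname{Var}Y\le H_{i,t}^2/800$.

By Chebyshev's inequality, $Y$ has error above $H_{i,t}/10$ with probability at most $1/8$. The median of the repetitions has such an error with probability at most $P^{-5}$. There are at most $nT(m+1)\le P^3$ pairs of an agent and a candidate, all determined by the ideal run. So all medians are accurate except with probability $P^{-2}$. Measurement errors change each estimate by at most $\|\boldsymbol\alpha\|_1P^{-9}H_{i,0}\le P^{-8}H_{i,t}$.

Adding the measured value of $H_{i,t}/4$, we obtain $\langle\mathbf a_i,\mathbf x\rangle+H_{i,t}/4$ with error less than $H_{i,t}/8$. Flag the agent if this estimate is negative. A flagged agent has $\langle\mathbf a_i,\mathbf x\rangle<-H_{i,t}/8$, which proves (ii). If (2) is violated, then $\langle\mathbf a_i,\mathbf x\rangle<-H_{i,t}/2+2P^{-6}<-3H_{i,t}/8$, which proves (i).

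**Count queries.** By (6), each split block has $\sum_{\ell\in D}\min\{1,c_{i\ell}^2\}\ge160^{-2}$. Blocks at the same depth are disjoint, and there are $O(L)$ depths. For one agent and one batch, the number of blocks is therefore
$$O\Big(1+L\sum_{\ell\text{ in the batch}}\min\{1,c_{i\ell}^2\}\Big).$$
Each block costs $O(L^2)$ queries. Summing over agents and batches with Lemma B.5 gives
$$O\big(nTL^2+L^3\cdot M\cdot nm^{-2/3}\big)=O(nm^{1/3}L^4).\qquad\square$$

### B.6 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Implement step 4(b) as follows. Starting from $I=\varnothing$, compute $\mathbf x(I)$ and learn all flagged agents. Add to $I$ those whose constraint (2) is violated, and repeat until there are none. Being flagged does not place an agent in $J$.

On the event of Lemma B.7, induction shows that this procedure generates exactly the candidates of the ideal run. Lemma B.4 then shows that the final check succeeds. The total failure probability is at most $32\delta/C_0+3/P\le\delta$.

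On these events, the costs are as follows.

- Learning $R$ costs $O(m^4L^2)$.
- Probes, votes, and the final check cost $O(nTL^2)$.
- Sketches cost $O(nm^{1/3}L^4)$.
- Every other learned agent rejects $\mathbf X_0$ or one of at most $T(m+1)$ candidates. By Lemma A.3(ii), each of these vectors is rejected by at most $n/m^2$ agents. Learning them costs $O(Tm\cdot(n/m^2)\cdot mL)=O(nTL)$.

Since $T=O(m^{1/3}L)$, the sum is $O(nm^{1/3}L^4+m^4L^2)$. Impose this as the query budget $Q$ on every execution.

Under uniform noise, run the algorithm with error allowance $\delta/2$. Replace each query by the majority of $\lceil2\log(2Q/\delta)/(1-2\eta)^2\rceil$ answers. By the Azuma–Hoeffding inequality, all majorities are correct except with probability $\delta/2$, as in Anonymous (2027, Theorem D.1). Finally, $\log(2Q/\delta)=O(L)$. □

*Proof of Corollary 3.2.* Take as alternatives the $d+1$ vertices of a regular simplex circumscribed about the unit ball. Its diameter is at most $2d$. Let $s_i$ be the signed distance to the boundary of halfspace $i$, positive inside, and let $\mathbf c$ be the center of the promised ball. Then $s_i(\mathbf c)\ge r$.

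The affine function $g_i=s_i/(2s_i(\mathbf c)+4d)$ takes values in $[-1/2,1/2]$ on the simplex. It is thus the margin of an agent with threshold $1/2$, and $g_i(\mathbf c)\ge r/(6d)$. Apply Theorem 3.1. □

# C Proofs for Section 4

### C.1 Searching a hidden cycle

Let $n'=n-1\ge2m$. Choose a uniformly random permutation $\pi$ of $[m]$ consisting of one cycle, and put $b_t=\pi^{t-1}(1)$. Independently, assign the alternatives to distinct *owners* in $[n']$, uniformly at random.

A *move* names an agent $i\in[n']$ and a set $U$ of at most $k$ alternatives. If $i$ owns some $b\in U$, the pair $(b,\pi(b))$ is revealed, and $b$ is *found*. Otherwise the answer is empty.

**Lemma C.1.** *Let $k\ge2$, $T\ge16$, and $kT\le m$. Every strategy with at most $q=n'T/1000$ moves finds at most $T/4$ of $b_1,\dots,b_T$ in expectation.*

*Proof.* We may fix the strategy's randomness. Put $c=1/1000$.

**Few alternatives receive much attention.** Call an occurrence of $b$ in a move *early* if $b$ is not yet found and has occurred in at most $n'/4$ previous moves. Condition on the history, on $\pi$, and on all other owners. The owner of $b$ is then uniform on at least $n'-m-n'/4\ge n'/4$ agents. So an early occurrence finds $b$ with probability at most $4/n'$.

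Call an alternative *used* once it is found or has occurred in more than $n'/8$ moves. The final number $F$ of used alternatives satisfies
$$\mathbb EF\le\frac{4kq}{n'}+\frac{8kq}{n'}\le12cm.$$
Stop the strategy as soon as at least $m/4$ alternatives are used. By Markov's inequality, this lowers the expectation in the lemma by at most $48cT$. One move uses at most $k\le m/16$ new alternatives. Thus at least $2m/3$ alternatives remain unused throughout the stopped process.

**Progress from the start is slow.** The revealed pairs divide the cycle into directed paths, called *segments*. Their last elements are exactly the alternatives not yet found. Conditional on the history, the cyclic order of the segments is uniform, because the history constrains $\pi$ only through the revealed pairs.

The *frontier* is the last element of the segment containing alternative $1$. An *advance* is a move that finds the frontier. Given the history and the occurrence of an advance, the attached segment is uniform among the other segments. Their last elements include all alternatives that are unused after the move. The attached segment therefore has expected length at most $3/2$, and the new frontier is unused with probability at least $2/3$.

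Let $V$ count advances, and let $V'$ count those whose new frontier is unused. Then $\mathbb EV\le\frac32\mathbb EV'$. Except possibly for the last, each frontier counted by $V'$ is later found. This happens either at an early occurrence or after more than $n'/8$ moves during which it is the frontier. There is only one frontier at each move, so
$$\mathbb EV'\le1+\frac{4q}{n'}+\frac{8q}{n'}=1+12cT.$$
The number of found alternatives from $1$ to the final frontier equals the total length of the attached segments. Its expectation is at most $\frac32\mathbb EV\le\frac94+27cT$.

**Chance discoveries help little.** There are at least $2m/3-1\ge m/2\ge T$ other segments. Any remaining found alternative among $b_1,\dots,b_T$ lies in one of the $T$ segments following the frontier. Given the final history, each of these is uniform among the other segments. It therefore contains at most $2F/m$ found alternatives on average. Their total contribution is at most $24cT$.

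Altogether, the expectation is at most $9/4+99cT\le T/4$. □

### C.2 Proofs of Theorems 4.1 and 4.2

Each construction has one known *start agent* and $n'$ further agents. The owners have the margins given below. Everyone else has utility one for all alternatives and accepts everything. Call this instance $\mathcal I$. Let $\mathcal I_t$ be the instance in which the owner of $b_t$ also has utility one for all alternatives. In each construction all agents share a threshold $\tau$, and a margin $g$ is realized by utilities $\tau+g(\mathbf e_j)$.

**Robust instances.** Let $T$ be the largest integer with $32T^3\le m$ and $128T^2\le1/\rho$, and suppose $T\ge16$. Put $k=32T^2$ and $\tau=1/2$. The start agent and the owner of $b$ have margins
$$\frac14\Big(x_1-\frac1{2T}\Big)\qquad\text{and}\qquad\frac14\Big(x_{\pi(b)}-x_b+\frac1k\Big).$$
All utilities lie in $[0,1]$.

A unanimously accepted lottery in $\mathcal I$ would have $x_{b_s}\ge\frac1{2T}-\frac{s-1}k\ge\frac1{4T}$ for all $s\le8T$. Since $8T\le m$, its total mass would be at least two. Thus $\mathcal I$ is infeasible. For $t\le T$, the uniform lottery on $b_1,\dots,b_t$ has margin at least $1/(4k)\ge\rho$ for everyone in $\mathcal I_t$.

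**Exact instances.** Let $T$ be the largest integer with $2T^2\le m$ and $4T\le1/\varepsilon$, and suppose $T\ge16$. Put $k=2T$ and $\tau=2T\varepsilon$. The start agent and the owner of $b$ have margins
$$\varepsilon(Tx_1-1)\qquad\text{and}\qquad\varepsilon(Tx_{\pi(b)}-2Tx_b+1).$$
All utilities lie in $[0,1]$, and the instance has $\varepsilon$-precision.

In $\mathcal I$, unanimity forces $x_1\ge1/T$, and $x_b\ge1/T$ forces $x_{\pi(b)}\ge1/T$. Since $m>T$, the instance is infeasible. For $t\le T$, give probability $1/T$ to each of $b_1,\dots,b_{t-1}$ and the remainder to $b_t$. Everyone in $\mathcal I_t$ accepts this lottery.

**The reduction.** In both constructions, the owner of $b$ can reject $\mathbf x$ only if $x_b>1/k$. Simulate a query $(i,\mathbf x)$ on $\mathcal I$ by the move $(i,\{b:x_b>1/k\})$, whose set has fewer than $k$ elements. An empty answer implies acceptance. Otherwise the revealed pair determines the reply. Queries to the start agent need no move.

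Suppose a $(1-\delta)$-correct algorithm has worst-case expected cost at most $q/8$, where $q=n'T/1000$. On $\mathcal I$, it returns NULL within $q$ queries with probability at least $3/4-1/8$. On $\mathcal I_t$, for $t\le T$, it does so with probability at most $1/4$.

With the same randomness, the two executions agree until the owner of $b_t$ rejects a query in $\mathcal I$. That query finds $b_t$. Hence each of $b_1,\dots,b_T$ is found within $q$ moves with probability at least $3/8$. This contradicts Lemma C.1, so the expected cost is $\Omega(nT)$, as required.

If $T<16$, the claimed bound is $\Omega(n)$. Start from the instance in which all utilities are one and all thresholds are $1/2$, or $\varepsilon$ in the exact case. Changing any one agent's utilities to zero makes it infeasible. A correct algorithm must therefore query each agent with probability at least $1/2$. □

# D Proof for Section 5

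We use two standard facts about the laws $P_0,P_1$ of an adaptive execution on two instances (Kaufmann et al., 2016; Anonymous, 2027, Lemma C.2 and its proof). First, $\mathrm{KL}(P_0\|P_1)$ is the expectation under $P_0$ of the sum of the divergences of the individual answers. Second, if an event has probability at least $1-\delta$ under $P_0$ and at most $\delta<1/4$ under $P_1$, then $\mathrm{KL}(P_0\|P_1)\ge\frac14\log(1/\delta)$.

*Proof of Theorem 5.1.* **Instances.** Write $y=x_1+\dots+x_{m-1}$. The reference instance has three kinds of agents.

- There are $m-1$ agents with threshold $\varepsilon$ and margins $\varepsilon(x_j-x_{j+1})$, with indices taken cyclically in $[m-1]$. They force $x_1=\dots=x_{m-1}$.
- One agent has threshold $1-\varepsilon$ and margin $\varepsilon-y$.
- The other $n-m$ agents have threshold $\varepsilon$ and margin $g(\mathbf x)=y-\varepsilon$.

The only unanimously accepted lottery has $x_j=\varepsilon/(m-1)$ for all $j<m$.

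For an agent $i$ of the third kind and $j<m$, comparison $(i,j)$ lowers $u_{ij}$ from $1$ to $1-\varepsilon$. Her margin becomes $g(\mathbf x)-\varepsilon x_j$, so this instance is infeasible. All these instances have $\varepsilon$-precision.

**Responses.** Answers are independent, and agents of the first two kinds answer truthfully. In the reference instance, an agent of the third kind answers "accept" with probability $1/2-\lambda$ if $g(\mathbf x)<0$. Otherwise she does so with probability $1/2+\lambda g(\mathbf x)^\beta$.

Comparison $(i,j)$ uses the same probabilities, with one exception. When $0\le g(\mathbf x)<\varepsilon x_j$, agent $i$ uses $1/2-\lambda(\varepsilon x_j)^\beta$. In this region her new margin lies in $[-\varepsilon x_j,0)$. When $g(\mathbf x)\ge\varepsilon x_j$, it lies in $[0,g(\mathbf x)]$, and when $g(\mathbf x)<0$, it lies in $[-1,0)$. All the response rules therefore satisfy Definition 2.2.

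**Information in one query.** A query to agent $i$ distinguishes comparison $(i,j)$ only if $y-\varepsilon<\varepsilon x_j\le\varepsilon y$. This implies $y\le2\varepsilon$. In that case the two means lie in $[1/4,3/4]$ and differ by at most $2\lambda(\varepsilon x_j)^\beta$. Bernoulli laws with such means $p,p'$ have divergence at most $\frac{16}3(p-p')^2$.

Since $2\beta\ge1$, the divergences of one query, summed over all comparisons, are either all zero or total at most
$$\frac{64}3\lambda^2\sum_{j<m}(\varepsilon x_j)^{2\beta}\le\frac{64}3\lambda^2(\varepsilon y)^{2\beta}\le\frac{64}3\lambda^2(2\varepsilon^2)^{2\beta}.$$
Apply the two facts above to the event that a lottery is returned, and sum over all comparisons. If $Q$ denotes the number of queries, then
$$\frac{(n-m)(m-1)}4\log\frac1\delta\le\frac{64}3\lambda^2(2\varepsilon^2)^{2\beta}\,\mathbb E_{P_0}Q.$$
Since $n\ge2m$, this proves the theorem. □
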